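\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\textup{Var}}
\newcommand{\Tr}{\textup{Tr}}
\newcommand{\Sym}{\textup{Sym}}
\newcommand{\avg}{\textup{avg}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\dist}{\mathcal{D}}
\newcommand{\mus}{\mu^*}
\newcommand{\Rs}{R_\star}
\newcommand{\tO}{\widetilde{O}}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}
\newcommand{\id}{\mathbf{I}}
\newcommand{\mb}{\mathbf{B}}
\newcommand{\mg}{\mathbf{G}}
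\newcommand{\mh}{\mathbf{H}}
\newcommand{\mm}{\mathbf{M}}
\newcommand{\Gam}{\boldsymbol{\Gamma}}
\newcommand{\hGam}{\widehat{\Gam}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\normop}[1]{\left\lVert#1\right\rVert_{\textup{op}}}
\newcommand{\inprod}[2]{\left\langle#1,#2\right\rangle}
\newcommand{\Par}[1]{\left(#1\right)}
\newcommand{\KF}{\mathsf{KernelFilter}}
\newcommand{\Flat}{\mathsf{Flatten}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\Batch}{\mathsf{Batch}}

\title{List-Decodable Mean Estimation at the Computational Threshold\\ for Every Sample Size}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In list-decodable mean estimation, only an $\alpha$ fraction of $n$ points in $\R^d$ comes from the distribution of interest, and we want $O(1/\alpha)$ vectors, one of which is near its mean. Spectral filters attain error $\alpha^{-1/2}$ from $d/\alpha$ samples, and higher-moment methods attain smaller errors from many more. The best error available to an efficient algorithm at a given sample size has remained unknown, even for Gaussians. We determine it up to polylogarithmic factors when the outliers are chosen independently of the inlier draws, as in Huber's model. It is
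\[\sqrt{\frac{d}{\alpha n}}\;+\;\inf_{t\in\mathbb{N}}\ \max\left\{\alpha^{-\frac1{2t}},\ d^{\frac14}(\alpha^2n)^{-\frac1{4t}}\right\}.\]
One polynomial-time algorithm attains this error for every distribution satisfying a Poincar\'e inequality, including all log-concave distributions with unknown bounded covariance. We prove matching lower bounds against statistical query algorithms and low-degree tests, already for spherical Gaussians.

In particular, error $\tO(\alpha^{-1/2t})$ takes only $\tO(d^t+1/\alpha)$ samples, whereas earlier methods need $d^t/\alpha$ or more. At $n=d/\alpha$, the error $\alpha^{-1/2}$ can be beaten as soon as $1/\alpha\gg d^{1/3}$. The algorithm does not use sum-of-squares. Its main component is a filter for degree-$t$ polynomials which works with fewer samples than such a polynomial has coefficients.
\end{abstract}

\section{Introduction}\label{sec:intro}

Estimating a mean from contaminated samples is the test case for algorithmic robust statistics. When the trusted points form only an $\alpha\le\frac12$ fraction of the data, no single answer can be right, because the other points may imitate several equally plausible distributions. \emph{List-decodable learning} \cite{CSV17} asks instead for $O(k)$ candidates, $k:=1/\alpha$, of which one is accurate. This task includes locating the components of a uniform $k$-mixture, since each component can play the role of the trusted distribution.

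For distributions with covariance at most $\id$, the optimal error is $\Theta(\sqrt k)$ \cite{DKS18,CMY20}. Diakonikolas, Kane, Kongsgaard, Li, and Tian \cite{DKK21} stressed that $k$ may well be polynomial in the dimension, and asked whether list decoding can be as efficient as learning mixtures. Their algorithm $\mathsf{SIFT}$ attains error $O(\sqrt k)$ from $O(dk)$ samples, and its fast variants essentially match the runtime of the PCA-based clustering method of \cite{VW04}.

That benchmark, however, is also more \emph{accurate}: it resolves spherical Gaussians at distance about $k^{1/4}$. Indeed, for Gaussian inliers the minimax list-decoding error is only $\Theta(\sqrt{\log k})$ \cite{DKS18}. Known algorithms with error below $\sqrt k$ \cite{DKS18,KS17} use moments of order $2t\ge4$, and they need the empirical moments of the inliers to be bounded. This is costly. With $m$ inliers, one point contributes about $d^t/m$ to the $2t^{\text{th}}$ moment in its own direction, so the approach needs $n\ge d^tk$ to reach error $k^{1/2t}$, and it gains nothing at $n=dk$ when $k\le d$. Statistical query (SQ) lower bounds \cite{DKS18} indicate that some $d^{\Omega(t)}$ dependence is necessary, but polynomial gaps remain in both $d$ and $k$. We therefore ask:
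\[\text{\emph{Given $n$ samples, how small an error can an efficient list decoder achieve?}}\]

\subsection{Our results}

We answer this question for all $n$, $d$, and $\alpha$. The answer is governed by the quantities
\begin{equation}\label{eq:rate}
R_t:=\max\left\{k^{\frac1{2t}},\ d^{\frac14}\Par{\frac{k^2}{n}}^{\frac1{4t}}\right\},\qquad \Rs:=\inf_{t\in\{1,2,\ldots\}}R_t.
\end{equation}
Letting $t\to\infty$ shows that $\Rs\le d^{1/4}$. A distribution $\dist$ is \emph{$\sigma$-Poincar\'e} if $\Var_\dist[f]\le\sigma^2\E_\dist\norm{\nabla f}^2$ for all smooth $f$. Gaussians with covariance at most $\id$ are $1$-Poincar\'e, and all log-concave distributions with covariance at most $\id$ are $O(\sqrt{\log d})$-Poincar\'e \cite{Kla23}. Throughout, $\tO$ and $\widetilde\Omega$ hide a fixed power of $\log(nd)$, which does not depend on $t$.

\begin{theorem}[informal, cf.\ Theorem~\ref{thm:main}]\label{thm:informal-1}
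Let $\dist$ be an unknown $\sigma$-Poincar\'e distribution on $\R^d$ with mean $\mus$. Suppose an $\alpha$ fraction of $n=\widetilde\Omega(k)$ points is drawn independently from $\dist$, and the rest are chosen arbitrarily without seeing these draws. In time $\textup{poly}(n,d)$ one can compute a list $L$ of at most $2k$ vectors such that, with high probability,
\[\min_{\mu\in L}\norm{\mu-\mus}=\sigma\cdot\tO\Par{\sqrt{\frac{d}{\alpha n}}+\Rs}.\]
\end{theorem}

The first term is unavoidable even if the inliers are marked. The second is the computational threshold.

\begin{theorem}[informal, cf.\ Theorem~\ref{thm:lower}]\label{thm:informal-2}
Even for inliers $\Nor(\mus,\id)$ and i.i.d.\ outliers, an SQ algorithm with polynomially many queries, each as accurate as $n$ samples, has error $\widetilde\Omega(\Rs)$. The associated testing problem is hard for polynomials of polylogarithmic degree in $n$ samples.
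\end{theorem}

We describe four consequences, taking $\sigma=1$.

\medskip\noindent
\textbf{The sample complexity of every error.} Inverting \eqref{eq:rate}, the number of samples which an efficient algorithm needs for error $R\ge2$, with polylogarithmic slack in $R$ and $n$, is
\[n=\begin{cases}k+kd/R^2&\text{if }R\ge\min(\sqrt k,d^{1/4}),\\[2pt] k^2(d/R^4)^t,\text{ where }t=\left\lceil\frac{\log k}{2\log R}\right\rceil,&\text{otherwise.}\end{cases}\]
In particular, error $\tO(k^{1/2t})$ is attainable from $\tO(d^t+k)$ samples. The inlier fraction enters only additively. Thus $\tO(d^2+k)$ samples give the $k^{1/4}$ resolution of \cite{VW04} for any log-concave distribution of bounded covariance, among a majority of outliers.

\medskip\noindent
\textbf{Below $\sqrt k$ with $dk$ samples.} At the sample size of \cite{DKK21}, and for $k\le d$, the threshold is
\[\Rs=\min\left\{\sqrt k,\ (dk)^{1/8}\right\}.\]
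So for Gaussian inliers, the error of $\mathsf{SIFT}$ is computationally optimal up to $k=d^{1/3}$ and no further. To our knowledge, no efficient algorithm was known to improve on it polynomially at this sample size.

\medskip\noindent
\textbf{Runtime.} The exponent of the runtime in Theorem~\ref{thm:informal-1} does not grow with $t$. Moreover, when $R_t\le d^{1/4}$, our main routine attains error $\tO(R_t+\sqrt{d/\alpha n})$ with a list of size $\tO(k)$ in time $\tO(nd^t)$ (Theorem~\ref{thm:kf}). This is nearly the time needed to write down the degree-$t$ monomials of the data.

\medskip\noindent
\textbf{List decoding is no harder than learning mixtures.} The hard instance in Theorem~\ref{thm:informal-2} is an uncorrupted mixture of three $O(1)$-Poincar\'e distributions, with weights $\alpha,\alpha,1-2\alpha$ (Remark~\ref{rem:mixture}). For this class, then, an arbitrary majority of outliers costs no more than the other components of a mixture do. This gives a statistical counterpart to the runtime result of \cite{DKK21}.

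\medskip
Our results have three limitations. The outliers may not depend on the realized inliers, whereas the algorithms cited above allow this. We know of no better prior bounds for independent outliers, and we leave the adaptive threshold open; it may differ, as it does for robust mean testing \cite{CHL23}. The logarithmic factors are large, so the results are informative when $k$ exceeds a power of $\log d$. Finally, the lower bounds hold in restricted models of computation.

\subsection{Related work}

After \cite{CSV17}, a sequence of works \cite{DKK20,CMY20,DKK21,DKK22} reduced the runtime for error $\tO(\sqrt k)$ to almost-linear. Smaller errors were first obtained in \cite{DKS18,KS17}. For identity-covariance Gaussians, \cite{DKS18} attains error $\tO_t(k^{1/2t})$ from $d^{O(t)}\text{poly}(k)$ samples. For Poincar\'e distributions, \cite{KS17} uses sum-of-squares to attain error $O_t(k^{1/t})$ from $\tO_t(d^tk)$ samples in time $(nd)^{O(t)}$. The moment certificates behind that approach are now known for all subgaussian \cite{DHPT25a} and log-concave \cite{Sto26} distributions. In a different direction, \cite{CCKL25} trades much longer lists for higher accuracy.

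The work closest to our rate is \cite{DHPT25b}. It certifies, in time $(nd)^{O(1/\eps)}$, that no $\alpha$ fraction of a \emph{clean} Gaussian sample lies further than about $d^\eps R_2$ in any one direction. It applies this to estimation under a minority of adaptive outliers, and nearly matches low-degree lower bounds originating in \cite{MW21}. Thus the term $t=2$ of \eqref{eq:rate} has appeared before, for a different problem. We obtain every term, under a majority of outliers, by a different method. The limiting value $d^{1/4}$ is the classical threshold for distance-based clustering \cite{AK05,DS07}.

We borrow several ideas. Random partitions were used for list decoding in \cite{CSV17}, and splitting the data by the value of a polynomial comes from \cite{DKS18}. We measure progress by the Schatten-norm potential of \cite{JLT20,DKK22}. Tensor polynomials whose derivatives are all centered were used for Poincar\'e distributions in \cite{KS17,LL22}; we center them on the corrupted data. Our lower bound uses the moment-matching framework of \cite{DKS17,DKS18}, and the connection between SQ algorithms and low-degree tests from \cite{BBH21}.

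\subsection{Technical overview}

\paragraph{Cuts which are safe for every Poincar\'e distribution.} A filter needs tests that the inliers will pass. The variance of a nonlinear polynomial $p$ on the inliers depends on their unknown mean, which is the central difficulty in \cite{DKS18}. We attach to $p$ its \emph{slope} $s_p(x)$, the norm of all its derivatives at $x$. The function $\log s_p$ is $1$-Lipschitz regardless of the degree, so the slope is nearly constant on the inliers when $\sigma$ is small. Each point can therefore tell how much $p$ would fluctuate if that point were an inlier. We split off the points of large slope, and slice the rest into thin, randomly shifted level sets of $p$. This rarely separates the inliers. We recurse on the small parts and keep working on the majority part, if there is one.

\paragraph{Flattening one degree at a time.} Polylogarithmically many cuts reduce the covariance of $K$ features on $n$ points to $O(1+K/n)$, provided that few points have large slope. To ensure this, we use degree-$j$ features $A_j$ whose derivatives are the features $A_{j-1}$ that were just flattened. Let $\psi$ be the inlier mean of $A_t$, and let $K=d^t$. If the inliers lie at distance $R$ from the center of the data, then $\norm{\psi}$ is at least about $R^t$, and they create an eigenvalue $\alpha\norm{\psi}^2$. Flattening thus gives $\alpha R^{2t}\le\tO(1+K/n)$. This already yields error $\tO(k^{1/2t})$ at $n=d^t$.

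\paragraph{Fewer samples than features: the kernel step.} When $n\ll K$ this bound is lossy. In a clean spiked model an eigenvalue becomes visible at $\sqrt{K/n}$ \cite{BBP05}, and we must reach this level among arbitrary outliers. $\mathsf{SIFT}$ passes to a subspace containing most of the mean, but here no such subspace can be learned. Instead we set aside a random batch $Z$, and replace each remaining point $x$ by the vector of kernel values $(\inprod{A_t(z)}{A_t(x)})_{z\in Z}$. These vectors have dimension below $n$, so they can be flattened without loss. The average of $A_t$ over the inliers of $Z$ is mostly noise. However, this noise is independent of the remaining points, so the average still acts as a test which exposes the inliers. The algorithm never identifies this test, but flattening controls it along with all others. This gives $\alpha R^{2t}\le\tO(1+\sqrt{K/n})$ in the relevant range, which is \eqref{eq:rate}.

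\paragraph{Putting it all together.} Degree $t$ requires $n\ge d^{t-1}$, so that the lower degrees can be flattened completely. This turns out to be automatic whenever degree $t$ is needed and the target error is below $d^{1/4}$. For error $d^{1/4}$ itself, we show that minimum enclosing balls suffice.

\section{Preliminaries}\label{sec:prelims}

Section~\ref{ssec:notation} fixes notation, Section~\ref{ssec:useful} collects standard tools, and Section~\ref{ssec:setup} states the data model.

\subsection{Notation}\label{ssec:notation}

\textbf{General notation.} We assume $d\ge2$ and set $\ell:=\lceil C_0\log(nd)\rceil$ for a large constant $C_0$. Constants in $O(\cdot)$ do not depend on $C_0$, so we may assume that $\ell$ exceeds any fixed constant. We write $a\lesssim b$ if $a\le\ell^Cb$ for a universal $C$. An event holds \emph{with high probability} (w.h.p.) if it fails with probability $(nd)^{O(1)}e^{-\Omega(\ell)}$. We take union bounds over $(nd)^{O(1)}$ such events without comment. Runtimes count arithmetic operations.

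\textbf{Tensors and matrices.} We view order-$j$ tensors as vectors in $\R^{d^j}$ with Euclidean norm $\norm{\cdot}$. The orthogonal projection onto symmetric tensors is $\Sym$. The operator norm is $\normop{\cdot}$, and $\preceq$ is the Loewner order.

\textbf{Point sets.} We identify points with their indices. The average over a set $V$ is $\avg_V$, with $\avg_\emptyset=0$. The \emph{scatter matrix} of vectors $\{y_x\}_{x\in V}$ with average $\bar y$ is
\begin{equation}\label{eq:scatter}
\Gam(V):=\sum_{x\in V}(y_x-\bar y)(y_x-\bar y)^\top=\frac1{2|V|}\sum_{x,x'\in V}(y_x-y_{x'})(y_x-y_{x'})^\top.
\end{equation}
Centering at any other point increases the first sum, so $V'\subseteq V$ implies $\Gam(V')\preceq\Gam(V)$.

\subsection{Useful facts}\label{ssec:useful}

\begin{fact}[\cite{BL97}]\label{fact:lip}
If $\dist$ is $\sigma$-Poincar\'e and $f$ is $1$-Lipschitz, then $\Var_\dist[f]\le\sigma^2$ and $\Pr_\dist[|f-\E f|\ge\sigma s]\le6e^{-s}$ for all $s\ge0$.
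\end{fact}

\begin{fact}[Matrix Bernstein, \cite{Tro12}]\label{fact:bern}
Let $\mm_i$ be independent mean-zero $a\times a'$ matrices with $\normop{\mm_i}\le\beta$. Suppose $\sum_i\E\mm_i\mm_i^\top$ and $\sum_i\E\mm_i^\top\mm_i$ have operator norm at most $\nu$. Then $\normop{\sum_i\mm_i}=O(\sqrt{\nu\ell}+\beta\ell)$ with probability at least $1-(a+a')e^{-\ell}$.
\end{fact}

\begin{fact}[cf.\ \cite{JLT20}]\label{fact:trace}
If $\mathbf 0\preceq\mm\preceq\mg$ and $q\ge1$ is an integer, then $\Tr(\mm^{q+1})\le\inprod{\mg^q}{\mm}$.
\end{fact}

Indeed, a unit eigenvector $v$ of $\mm$ with eigenvalue $\lam$ has $v^\top\mg^qv\ge(v^\top\mg v)^q\ge\lam^q$ by Jensen's inequality. We also need the following consequence of Fact~\ref{fact:bern}.

\begin{lemma}\label{lem:batch}
Let $\{y_x\}_{x\in V}$ be vectors of dimension at most $nd$, with squared diameter at most $b$. Let $Y$ contain each point of $V$ independently with probability $\pi$, where $\pi|V|\ge\ell$. Then w.h.p.\ $\frac12\pi|V|\le|Y|\le2\pi|V|$, and
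\[\norm{\avg_Yy-\avg_Vy}^2=O\Par{\frac{\ell b}{\pi|V|}},\qquad\normop{\frac{\Gam(Y)}\pi-\Gam(V)}=O\Par{\sqrt{\normop{\Gam(V)}\frac{\ell b}\pi}+\frac{\ell b}\pi}.\]
\end{lemma}
\begin{proof}
The size bound is Chernoff's. Translate so that $\avg_Vy=0$; then $\norm{y_x}^2\le b$. Let $\xi_x$ indicate $x\in Y$. Fact~\ref{fact:bern} applied to $(\xi_x-\pi)y_x$ gives $\norm{\sum_{x\in Y}y_x}^2=O(\ell\pi|V|b)$, which is the second claim. Finally,
\[\frac{\Gam(Y)}\pi-\Gam(V)=\sum_{x\in V}\Par{\frac{\xi_x}\pi-1}y_xy_x^\top-\frac{|Y|}\pi(\avg_Yy)(\avg_Yy)^\top.\]
Fact~\ref{fact:bern} bounds the sum, with $\beta=b/\pi$ and $\nu=b\normop{\Gam(V)}/\pi$. The last term has norm $O(\ell b/\pi)$.
\end{proof}

\subsection{List-decodable mean estimation}\label{ssec:setup}

The algorithm receives $\alpha\in(0,\frac12]$, $\sigma>0$, and a dataset $T=\{X_i\}_{i\in[n]}\subset\R^d$. We put $k:=1/\alpha$ and $m:=\lceil\alpha n\rceil$.

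\begin{assumption}\label{assume:model}
There is a fixed, unknown set $S\subseteq[n]$ of $m\ge\ell^7$ \emph{inliers}, which are independent draws from a $\sigma$-Poincar\'e distribution $\dist$ with mean $\mus$. All other points are fixed and arbitrary.
\end{assumption}

The outliers may depend on $\dist$ and on the algorithm. By conditioning, the assumption covers random outliers independent of the inliers, and surplus inliers may be treated as outliers. In particular, i.i.d.\ samples from $2\alpha\dist+(1-2\alpha)Q$ (Huber's model) satisfy it w.h.p.\ for every $Q$.

\section{Filtering with polynomial cuts: $\KF$}\label{sec:filter}

Section~\ref{ssec:slopes} introduces slopes and our features, and Section~\ref{ssec:algo} states the algorithm. Section~\ref{ssec:flatten} shows that it flattens any dataset. In Sections~\ref{sec:filter} and~\ref{sec:analysis} we rescale the data so that $\sigma=\ell^{-13}$, and we set
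\[\pi:=\ell^{-5}\text{ (batch rate)},\qquad\eta:=\ell^{-5}\text{ (slab width)},\qquad\eps:=3\sigma\ell=3\ell^{-12}.\]

\subsection{Filtering preliminaries}\label{ssec:slopes}

\begin{definition}[Slope]
The slope of a nonconstant polynomial $p$ on $\R^d$ is $s_p(x):=(\sum_{i\ge1}\norm{\nabla^ip(x)}^2)^{1/2}$. Its typical slope is $\bar s_p:=\exp(\E_\dist\log s_p)$.
\end{definition}

The top derivative of $p$ is a nonzero constant, so $s_p$ is positive and smooth.

\begin{lemma}\label{lem:conc}
Every nonconstant polynomial $p$ has $\Var_\dist[p]\le2\sigma^2\bar s_p^2$. Moreover, $X\sim\dist$ satisfies w.h.p.
\[|s_p(X)-\bar s_p|\le\eps\bar s_p\quad\text{and}\quad|p(X)-\E_\dist p|\le\eps\bar s_p.\]
\end{lemma}
\begin{proof}
Write $s=s_p$ and $\bar s=\bar s_p$. By Cauchy--Schwarz,
\[\norm{\nabla(s^2)}\le2\sum_{i\ge1}\norm{\nabla^ip}\norm{\nabla^{i+1}p}\le2s^2,\]
so $\log s$ is $1$-Lipschitz. Fact~\ref{fact:lip} gives $|\log(s/\bar s)|\le\sigma\ell$ w.h.p., which implies the claim on $s$. Integrating the tail bound gives $\E s^2\le2\bar s^2$. Since $\norm{\nabla p}\le s$, the Poincar\'e inequality yields the variance bound.

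Let $b$ be a median of $p$, so that $|b-\E p|\le\sqrt2\sigma\bar s$. The function $w:=(p-b)/s$ has $\nabla w=\nabla p/s-w\nabla\log s$, hence $\norm{\nabla w}\le1+|w|$. Therefore $\operatorname{arcsinh}(w)$ is $\sqrt2$-Lipschitz. It has median zero, so w.h.p.\ its absolute value is at most $\sqrt2\sigma(\ell+1)$. Together with the bound on $s$, this gives $|p-b|\le2\sigma\ell\bar s$, and so $|p-\E p|\le\eps\bar s$.
\end{proof}

\begin{definition}[Features]
Given symmetric tensors $C_0=1,C_1,\ldots,C_j$, where $C_r$ has order $r$, define
\[A_j(x):=\sum_{i=0}^j\frac1{i!}\,\Sym\Par{x^{\otimes i}\otimes C_{j-i}}.\]
\end{definition}

Thus $A_0=1$, $A_1(x)=x+C_1$, and changing $C_j$ translates $A_j$. Let $u$ be a symmetric tensor of order $j$, and let $u_{a_1\ldots a_i}$ be its slice with the first $i$ indices fixed. Differentiating term by term gives
\begin{equation}\label{eq:appell}
\partial_{a_1}\cdots\partial_{a_i}\inprod{u}{A_j(x)}=\inprod{u_{a_1\ldots a_i}}{A_{j-i}(x)}.
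\end{equation}
In particular, $\inprod u{A_j}$ is nonconstant if $u\ne0$.

\subsection{The algorithm}\label{ssec:algo}

$\KF$ is recursive, and is first called on $T$ with a degree cap $t_0\in\mathbb N\cup\{\infty\}$. A call on a set $U$ fixes $N:=|U|$ and maintains a working set $V\subseteq U$ and tensors $C_j$, which its subroutines share. It changes $V$ in two ways.

\begin{itemize}
\item $\Batch()$ selects each point of $V$ independently with probability $\pi$, deletes the selected points from $V$, and returns them.
\item $\Cut(j,u)$ does nothing if $u=0$. Otherwise, let $p:=\inprod u{A_j}/\norm u$, and draw $\tau\in[\ell,2\ell]$ and $\omega\in[0,1]$ uniformly. Partition $V$ into the \emph{steep part} $\{s_p>\tau\}$ and the \emph{slabs} $\{s_p\le\tau,\ \lfloor p/\eta+\omega\rfloor=a\}$, $a\in\mathbb Z$. Call $\KF$ on each nonempty part of size at most $N/2$. If some slab has more than $N/2$ points, it becomes $V$. Otherwise the current call of $\KF$ \emph{halts}.
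\end{itemize}

\begin{algorithm}[ht]
\caption{$\Flat(j,\mb)$}
\begin{algorithmic}[1]
\STATE \textbf{Input:} degree $j$, matrix $\mb$ whose rows are symmetric tensors of order $j$
\FOR{$0\le i\le\ell^2$}
\STATE $\mh\gets\id$ if $i=0$, and otherwise $\mh\gets\Gam(\Batch())^\ell$, where $\Gam$ is the scatter of $y_x:=\mb A_j(x)$
\STATE Repeat $\ell$ times: draw $g\sim\Nor(0,\id)$ and run $\Cut(j,\mb^\top\mh g)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{$\KF(U)$}\label{alg:kf}
\begin{algorithmic}[1]
\STATE $N\gets|U|$, $V\gets U$; stop if $N<m/2$
\FOR{$j=1,2,\ldots$ as long as $j\le t_0$ and $d^{j-1}\le N$}
\STATE $C_j\gets0$; run $\Flat(j,\Sym)$
\STATE $C_j\gets-\avg_{\Batch()}A_j$; if $j=1$, add $c:=-C_1$ to the output list
\STATE $Z\gets\Batch()$; let $\mb_Z$ have rows $\{A_j(z)\}_{z\in Z}$
\STATE Run $\Flat(j,\mb_Z)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

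Input sizes halve along the recursion, so its depth is at most $\ell$. Every degree used has $j\le\ell$ and $d^j\le nd$. Hence one call draws $O(\ell^3)$ batches, and a chain of nested calls draws $O(\ell^4)$ batches and makes $O(\ell^5)$ cuts. Each batch has at most $2\pi N$ points w.h.p., and a cut which does not halt leaves more than $N/2$ points. So w.h.p.\ every running call has
\begin{equation}\label{eq:size}
N/4\le|V|\le N.
\end{equation}
In particular $\pi|V|\ge\ell$, as Lemma~\ref{lem:batch} requires.

\subsection{Analysis of $\Flat$}\label{ssec:flatten}

In this subsection the dataset is fixed and arbitrary, and probabilities are over the algorithm's choices.

\begin{proposition}\label{prop:flatten}
Let $\mb$ have $K\le nd$ rows. W.h.p., if $\Flat(j,\mb)$ finishes without halting, then the vectors $y_x=\mb A_j(x)$ on the final set $V$ satisfy
\[\max_{x,x'\in V}\norm{y_x-y_{x'}}^2\le4\eta^2K\normop\mb^2\quad\text{and}\quad\normop{\Gam(V)}\le\frac{N+K}\ell\normop\mb^2.\]
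\end{proposition}
\begin{proof}
Cuts are unchanged by scaling $\mb$ or $\mh$, so we assume $\normop\mb=1$.

\emph{One iteration.} Let $g_1,\ldots,g_\ell$ be the Gaussians of an iteration, and let $V'$ be the set it leaves. Any $x,x'\in V'$ shared a slab in each cut, so $|\inprod{\mh g_a}{y_x-y_{x'}}|\le\eta\norm{\mb^\top\mh g_a}\le\eta\norm{\mh g_a}$ for all $a$. By $\chi^2$ tail bounds, w.h.p.\ $\sum_a\norm{\mh g_a}^2\le2\ell\,\Tr(\mh^2)$, and $\sum_a\inprod{\mh g_a}{y_x-y_{x'}}^2\ge\frac\ell2\norm{\mh(y_x-y_{x'})}^2$ for every pair. Therefore, using \eqref{eq:scatter},
\begin{equation}\label{eq:sweep}
\max_{x,x'\in V'}\norm{\mh(y_x-y_{x'})}^2\le4\eta^2\Tr(\mh^2),\qquad\inprod{\mh^2}{\Gam(V')}\le2\eta^2N\,\Tr(\mh^2).
\end{equation}
For $i=0$, this bounds the squared diameter by $b:=4\eta^2K$.

\emph{Potential decrease.} Let $q:=2\ell$. Consider an iteration $i\ge1$ which starts with scatter $\Gam$ and ends with $\Gam'\preceq\Gam$. Put $\lam:=\normop\Gam$ and $\Phi:=\Tr(\Gam^{q+1})$, and suppose $\lam>(N+K)/\ell$. Then $\ell b/\pi=4K/\ell^4\le4\lam/\ell^3$. By Lemma~\ref{lem:batch}, the batch $Y$ gives a matrix $\hGam:=\Gam(Y)/\pi$ with
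\[\lVert\hGam-\Gam\rVert_{\textup{op}}\le\zeta:=\frac\lam{4q}.\]
For $z\ge\lam/2$ we have $(z+\zeta)^q\le2z^q$. For $0\le z<\lam/2$ we have $(z+\zeta)^q\le(3\lam/4)^q\le\lam^q/(10K)$. Apply Fact~\ref{fact:trace} to $\Gam'\preceq\hGam+\zeta\id$, and then \eqref{eq:sweep} with $\mh^2=\hGam^q$:
\[\Tr(\Gam'^{\,q+1})\le2\langle\hGam^q,\Gam'\rangle+\frac{\lam^q}{10K}\Tr(\Gam')\le4\eta^2N\,\Tr(\hGam^q)+\frac\Phi{10}.\]
If $\lam_a$ are the eigenvalues of $\Gam$, then Weyl's inequality gives
\[\Tr(\hGam^q)\le\sum_a(\lam_a+\zeta)^q\le2\sum_{\lam_a\ge\lam/2}\lam_a^q+\frac{\lam^q}{10}\le\frac{5\Phi}\lam.\]
Since $20\eta^2N/\lam\le20\ell^{-9}$, the potential at least halves. After iteration $0$ it is at most $K(Nb)^{q+1}\le2^{\ell^2}$, and it exceeds $1$ while $\lam>(N+K)/\ell$. As $\lam$ never increases, $\ell^2$ iterations bring it to at most $(N+K)/\ell$.
\end{proof}

\begin{corollary}\label{cor:inv}
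W.h.p.\ the following hold in every call. From the end of Line 4 at degree $r$ onwards,
\begin{equation}\label{eq:inv}
\sum_{x\in V}A_r(x)A_r(x)^\top\preceq(N+d^r)\id\quad\text{and}\quad\max_{x\in V}\norm{A_r(x)}^2\le d^r.
\end{equation}
Throughout degree $j$, every $p=\inprod u{A_j}$ with $u$ a unit symmetric tensor has
\begin{equation}\label{eq:energy}
\sum_{x\in V}s_p(x)^2\le2\ell N.
\end{equation}
In particular, every steep part has at most $N/2$ points.
\end{corollary}
\begin{proof}
After Line 3, the vectors $A_r(x)$ have squared diameter at most $4\eta^2d^r$, and scatter at most $\frac{N+d^r}\ell\id$. Line 4 subtracts a point of their convex hull, which gives the norm bound. By Lemma~\ref{lem:batch}, their new average over the set $V$ from before the batch has squared norm $O(d^r/(\ell^4N))$. Adding its contribution to the scatter gives the first bound. Both bounds persist as $V$ shrinks.

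At degree $j$ we have $d^r\le N$ for $r<j$, so $\sum_{x\in V}A_r(x)A_r(x)^\top\preceq2N\id$ for $0\le r<j$. The squared norms of the slices in \eqref{eq:appell} sum to $1$. Hence $\sum_{x\in V}\norm{\nabla^ip(x)}^2\le2N$ for each $1\le i\le j$, which gives \eqref{eq:energy}. As $\tau\ge\ell$, at most $2N/\ell$ points are steep.
\end{proof}

\section{Analysis of $\KF$}\label{sec:analysis}

We now use the randomness of the inliers. Section~\ref{ssec:together} shows that they travel together through the recursion. Sections~\ref{ssec:kernel} and~\ref{ssec:center} show that a call which cannot separate them from its majority has an accurate candidate.

\subsection{Keeping the inliers together}\label{ssec:together}

Call an inlier \emph{fresh} if it has not been in a batch. We compare the algorithm with an \emph{idealized run}, which has the same data and random bits, and one modification. At a cut by $p$, it does not read the fresh inliers. It places all of them in the part prescribed for a point with slope $\bar s_p$ and value $\E_\dist p$. It follows only this part, moving into the recursive call if one is made on it.

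The idealized run reads an inlier only when that inlier enters a batch. So, \emph{conditioned on its history, the fresh inliers are independent draws from $\dist$}.

\begin{lemma}\label{lem:together}
With probability $1-O(1/\ell)$, the idealized run coincides with a chain of calls of the real run, and at least $m/2$ inliers are fresh at its end.
\end{lemma}
\begin{proof}
Consider a cut of the idealized run, and condition on $p$. W.h.p.\ all fresh inliers satisfy Lemma~\ref{lem:conc}. The real rule then places them all in the prescribed part, unless one of two events occurs. The first is $|\tau-\bar s_p|\le\eps\bar s_p$. This requires $\bar s_p\le3\ell$, so it has probability at most $6\eps$. The second is that $\bar s_p\le2\ell$ and a slab boundary lies within $2\eps\ell$ of $\E_\dist p$. This has probability at most $4\eps\ell/\eta=12\ell^{-6}$. A union bound over $O(\ell^5)$ cuts proves the first claim. Each inlier enters some batch with probability $O(\ell^4\pi)=O(1/\ell)$, so Markov's inequality proves the second.
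\end{proof}

We say that a call \emph{retains the inliers through degree $j$} if it completes Line 6 at degree $j$ with at least $m/2$ inliers in $V$. On the events of Corollary~\ref{cor:inv} and Lemma~\ref{lem:together}, the last call of the chain retains the inliers through all of its degrees. Indeed, it has $N\ge m/2$. If it halted, every part would have size at most $N/2$, and the chain would continue.

\subsection{The kernel step}\label{ssec:kernel}

\begin{lemma}\label{lem:kernel}
With probability $1-O(1/\ell)$, the following holds for each call of the chain and each degree $j$ through which it retains the inliers. Let $\kappa:=N/m$, $K:=d^j$, and $\psi:=\E_\dist A_j$, with $A_j$ as it stands after Line 4. Then
\[\norm\psi^2\lesssim\kappa+\frac KN+\kappa\sqrt{\frac KN}.\]
\end{lemma}
\begin{proof}
\emph{Random events.} Work in the idealized run, and condition on its history through Line 4. This fixes $A_j$, $\psi$, and the current index set $V_0$. We may assume that $V_0$ has at least $m/2$ inliers. Let $\Lambda$ be the largest variance under $\dist$ of $\inprod u{A_j}$ over unit symmetric $u$, and let $p_0$ be a polynomial attaining it. W.h.p.\ all inliers in $V_0$ have $s_{p_0}\ge\bar s_{p_0}/2$, and $M:=|Z\cap S|\ge\pi m/4$. Put
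\[\xi:=\avg_{Z\cap S}A_j-\psi,\qquad W:=V_0\setminus Z.\]
Given the index set $Z$ and the points of $W$, the vector $\xi$ is an average of $M$ independent centered terms. Hence $\E\inprod\xi w^2\le\Lambda\norm w^2/M$ for each fixed $w$. By Markov's inequality, except with probability $3\ell^{-3}$,
\begin{align}
\sum_{x\in W'}\inprod\xi{A_j(x)}^2&\le\frac{\ell^3\Lambda}M\sum_{x\in W'}\norm{A_j(x)}^2\quad\text{for both }W'=W\text{ and }W'=W\cap S,\label{eq:noise}\\
\sum_{x\in W\cap S}\inprod\psi{A_j(x)-\psi}^2&\le\ell^3m\Lambda\norm\psi^2.\label{eq:signal}
\end{align}
The chain has at most $\ell^2$ pairs of a call and a degree, so these events hold for all of them with probability $1-O(1/\ell)$. We intersect them with the events of Proposition~\ref{prop:flatten}, Corollary~\ref{cor:inv}, and Lemma~\ref{lem:together}. The rest of the proof is deterministic.

\emph{Inlier variance.} By \eqref{eq:energy}, $\frac m2\cdot\frac14\bar s_{p_0}^2\le2\ell N$. Lemma~\ref{lem:conc} then gives $\Lambda\le32\sigma^2\ell\kappa\le\kappa$.

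\emph{A test which exposes the inliers.} Let $V_1\subseteq W$ be the working set after Line 6, and let $S_1:=V_1\cap S$. Then $|V_1|\ge N/4$ and $|S_1|\ge m/2$. Consider
\[h(x):=\inprod{\psi+\xi}{A_j(x)}.\]
By \eqref{eq:noise}, \eqref{eq:inv}, and Cauchy--Schwarz, the averages of $\inprod\xi{A_j}$ over $S_1$ and over $V_1$ are both $\lesssim\sqrt{\kappa K/m}=\kappa\sqrt{K/N}$ in absolute value. By \eqref{eq:signal}, the average of $\inprod\psi{A_j}$ over $S_1$ differs from $\norm\psi^2$ by $\lesssim\sqrt\kappa\norm\psi$. By \eqref{eq:inv}, its average over $V_1$ is at most $2\sqrt{1+K/N}\norm\psi$ in absolute value. Since $\kappa\ge\frac12$,
\begin{equation}\label{eq:gaplow}
\norm\psi^2\lesssim\left|\avg_{S_1}h-\avg_{V_1}h\right|+\sqrt{\kappa+\frac KN}\,\norm\psi+\kappa\sqrt{\frac KN}.
\end{equation}

\emph{Flattening controls this test.} We have $h(x)=\inprod a{\mb_ZA_j(x)}$, where $a$ equals $1/M$ on $Z\cap S$ and zero elsewhere. The matrix $\mb_Z$ has at most $N$ rows. Also $\normop{\mb_Z}^2\le N+K$ by \eqref{eq:inv}, because $Z\subseteq V_0$. Proposition~\ref{prop:flatten} and $\norm a^2=1/M$ give
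\[|S_1|\Par{\avg_{S_1}h-\avg_{V_1}h}^2\le\sum_{x\in V_1}\Par{h(x)-\avg_{V_1}h}^2=a^\top\Gam(V_1)a\le\frac{N(N+K)}M.\]
So the first term on the right of \eqref{eq:gaplow} is $\lesssim\kappa\sqrt{1+K/N}$. Solving \eqref{eq:gaplow} for $\norm\psi$ finishes the proof.
\end{proof}

\subsection{From features to the mean}\label{ssec:center}

The next lemma is deterministic. Note that its logarithmic loss does not grow with $j$.

\begin{lemma}\label{lem:center}
Suppose \eqref{eq:size} holds, \eqref{eq:inv} holds for $1\le r\le j$, and $d^{j-1}\le N$. Let $A_1(x)=x-c$ and $\psi:=\E_\dist A_j$. Then
\[\norm{c-\mus}\lesssim\Par{1+\frac{d^j}N+\norm\psi^2}^{\frac1{2j}}.\]
\end{lemma}
\begin{proof}
Let $\rho:=\norm{c-\mus}$ and $\gamma:=1+d^j/N$. If $j=1$ then $\rho=\norm\psi$, so we assume $j\ge2$ and $\rho\ge\ell^3$. Let $v:=(\mus-c)/\rho$ and $y(x):=\inprod v{x-c}$. By the definition of the features, $\inprod{v^{\otimes r}}{A_r(x)}=q_r(y(x))$ for univariate polynomials with $q_0=1$, $q_1(y)=y$, and $q_r'=q_{r-1}$.

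By \eqref{eq:size} and \eqref{eq:inv}, the average of $\sum_{r=1}^{j-1}q_r^2+q_j^2/\gamma$ over $V$ is at most $8j\le\ell^2$. So some $y_0\in\R$ has
\[|q_r(y_0)|\le\ell\ \text{ for }1\le r<j,\qquad|q_j(y_0)|\le\ell\sqrt\gamma.\]
In particular $|y_0|\le\ell$. Let $p(x):=q_j(y(x))$. By Fact~\ref{fact:lip} and Lemma~\ref{lem:conc}, there is a point $x$ with $|y(x)-\rho|\le1$ and $|p(x)-\E_\dist p|\le2\eps s_p(x)$. Put $\Delta:=y(x)-y_0\ge\rho/2$. Taylor's formula gives, for $r\le j$,
\[q_r(y(x))=\sum_{i=0}^rq_i(y_0)\frac{\Delta^{r-i}}{(r-i)!},\quad\text{where}\quad\frac{\Delta^{r-i}}{(r-i)!}\le\frac{\Delta^r}{r!}\Par{\frac r\Delta}^i\le\frac{\Delta^r}{r!}\Par{\frac2{\ell^2}}^i.\]
Hence $|q_r(y(x))|\le2\Delta^r/r!$ for $r<j$, and $p(x)\ge\Delta^j/(2\,j!)-\ell\sqrt\gamma$. Also $s_p(x)\le\sum_{r<j}|q_r(y(x))|\le\Delta^j/j!$. Using $j!\le\ell^j$, we conclude that
\[\norm\psi\ge\inprod{v^{\otimes j}}\psi=\E_\dist p\ge\frac14\Par{\frac\rho{2\ell}}^j-\ell\sqrt\gamma.\]
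Rearranging and taking $j^{\text{th}}$ roots gives the claim.
\end{proof}

We state the resulting guarantee at the original scale of the data.

\begin{theorem}\label{thm:kf}
$\KF(T)$ with degree cap $t_0$ outputs at most $2k\ell$ candidates, in time $\tO(n\min(d^{t_0},nd))$. Suppose Assumption~\ref{assume:model} holds, and $t\le t_0$ satisfies $R_t\le d^{1/4}$. Then with probability at least $0.99$, some candidate $c$ has
\[\norm{c-\mus}\lesssim\sigma\Par{R_t+\sqrt{d/m}}.\]
\end{theorem}
\begin{proof}
\emph{Correctness guarantee.} Consider the last call of the chain, and put $R:=R_t$ and $\kappa:=N/m\in[\frac12,k]$. By Lemmas~\ref{lem:kernel} and~\ref{lem:center}, every $j\le t_0$ with $d^{j-1}\le N$ gives
\begin{equation}\label{eq:node}
\norm{c-\mus}\lesssim\sigma\Par{\kappa+\frac{d^j}N+\kappa\sqrt{\frac{d^j}N}}^{\frac1{2j}}.
\end{equation}
Let $j$ be the least positive integer with $R^{2j}\ge\kappa$. Then $j\le t$, since $R^{2t}\ge k$. If $j=1$, the sum in \eqref{eq:node} is $O(\kappa+d/m)=O(R^2+d/m)$, and we are done.

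Suppose $j\ge2$. The definition of $R_t$ gives $m\ge n/k\ge k(d/R^4)^t$. As $R^4\le d$ and $\kappa>R^{2j-2}$,
\[N=\kappa m\ge\kappa^2\frac{d^j}{R^{4j}}\ge\frac{d^j}{R^4}\ge d^{j-1}.\]
So the call does reach degree $j$. The same inequalities give $\kappa\sqrt{d^j/N}\le R^{2j}$ and $d^j/N\le R^4\le R^{2j}$. Hence the sum in \eqref{eq:node} is at most $3R^{2j}$.

\emph{Complexity guarantee.} Calls at the same depth have disjoint inputs, so at most $2k$ of them pass Line 1. At degree $j$, computing $A_j(x)$ by Horner's rule takes time $\tO(d^j)$. So does evaluating $p(x)$ and $s_p(x)$ by \eqref{eq:appell}. Each vector $\mb^\top\mh g$ takes $O(\ell)$ matrix-vector products with $\Sym$ or with the features of a batch, and each product costs $\tO(Nd^j)$. A call therefore costs $\tO(N\min(d^{t_0},nd))$. Summing over the at most $\ell$ levels gives the runtime.
\end{proof}

\section{Cleanup}\label{sec:cleanup}

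Section~\ref{ssec:ball} covers the remaining case $\Rs=d^{1/4}$, and Section~\ref{ssec:merge} shortens the list. Section~\ref{ssec:main} proves the main theorem. In this section we scale the data so that $\sigma=1$.

\subsection{Error $d^{1/4}$ from enclosing balls}\label{ssec:ball}

For distinct $a,b\in[n]$, let
\[W_{ab}:=\{X_i:i\ne a,\ \norm{X_i-X_a}\le\norm{X_b-X_a}+8\ell\}.\]
Let $c_{ab}$ be the center of a ball containing $W_{ab}$, whose squared radius is minimal up to a factor $1+\frac1d$. It can be computed in polynomial time \cite{BC03}.

\begin{proposition}\label{prop:ball}
Under Assumption~\ref{assume:model}, for fixed distinct $a,b\in S$, with probability at least $0.99$ we have $\norm{c_{ab}-\mus}=O(\ell d^{1/4}+\sqrt{d/m})$.
\end{proposition}
\begin{proof}
Let $r^2:=\E_\dist\norm{X-\mus}^2\le d$ and $S':=S\setminus\{a\}$. For fixed $x$, the variable $\norm{x-X_a}$ has second moment $G(x)^2:=\norm{x-\mus}^2+r^2$ and variance at most $1$. So its mean is within $1$ of $G(x)$. Since $X_a$ is independent of the other points, Fact~\ref{fact:lip} gives w.h.p.
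\[\big|\norm{X_i-X_a}-G(X_i)\big|\le2\ell\ \text{ for all }i\ne a,\qquad\big|\norm{X_i-\mus}-r\big|\le2\ell\ \text{ for all }i\in S.\]
Thus $\norm{X_i-X_a}$ is within $4\ell$ of $\sqrt2r$ for all $i\in S'$, and $W_{ab}$ contains $S'$. Every $x\in W_{ab}$ has $G(x)\le\sqrt2r+14\ell$, so $\norm{x-\mus}^2\le r^2+O(\ell^2\sqrt d)$. The squared radius of the computed ball therefore obeys a bound of the same form. If $\bar X$ is the average of $S'$, then
\[\norm{\bar X-c_{ab}}^2-\norm{\bar X-\mus}^2=\avg_{S'}\norm{X-c_{ab}}^2-\avg_{S'}\norm{X-\mus}^2\le O(\ell^2\sqrt d).\]
Finally $\E\norm{\bar X-\mus}^2\le d/(m-1)$, and we apply Markov's inequality.
\end{proof}

\subsection{Merging candidate means}\label{ssec:merge}

We use a held-out version of the list reduction in \cite{DKS18}.

\begin{lemma}\label{lem:merge}
Let $T$ satisfy Assumption~\ref{assume:model}. Let $L_0$ be a fixed list of $(nd)^{O(1)}$ vectors, one of which is within a known distance $\Delta\ge\ell$ of $\mus$. In polynomial time one can select at most $1/\alpha$ of them, so that w.h.p.\ one is within $5\Delta$ of $\mus$.
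\end{lemma}
\begin{proof}
For $c\ne c'$ in $L_0$, let $v_{cc'}$ be the unit vector along $c'-c$. Let $W_c$ be the set of $x\in T$ with $|\inprod{v_{cc'}}{x-c}|\le2\Delta$ for all $c'\neq c$. Among the candidates with $|W_c|\ge m$, output a maximal set with pairwise distances above $4\Delta$. Their sets $W_c$ are disjoint, which bounds the list size. If $\norm{c-\mus}\le\Delta$, then $S\subseteq W_c$ w.h.p.\ by Fact~\ref{fact:lip}. By maximality, some output is within $4\Delta$ of this $c$.
\end{proof}

\subsection{Putting it all together}\label{ssec:main}

\begin{theorem}\label{thm:main}
There are a universal constant $C$ and an algorithm running in time $(nd)^{O(1)}$ with the following guarantee. If Assumption~\ref{assume:model} holds and $\alpha n\ge\ell^9$, then with probability at least $1-n^{-2}$ it outputs a list $L$ with $|L|\le2/\alpha$ and
\[\min_{\mu\in L}\norm{\mu-\mus}\le\sigma\ell^C\Par{\sqrt{\frac d{\alpha n}}+\Rs}.\]
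\end{theorem}
\begin{proof}
Choose $\ell+1$ disjoint random groups of $n':=\lfloor n/(\ell+1)\rfloor$ indices. W.h.p.\ each contains at least $\alpha n'/2$ inliers, and we condition on such a choice. The groups are then independent, and each satisfies Assumption~\ref{assume:model} with parameters $(n',\alpha/2)$. This change of parameters multiplies $\sqrt{d/\alpha n}$ and every $R_t$ by at most $O(\sqrt\ell)$.

On each of the first $\ell$ groups, run $\KF$ with $t_0=\infty$, and compute all centers $c_{ab}$. Let $R_t'$ and $\Rs'$ be the quantities \eqref{eq:rate} for a group. If $\Rs'<d^{1/4}$, some $t$ has $R_t'\le\min(2\Rs',d^{1/4})$, and Theorem~\ref{thm:kf} applies. Otherwise $\Rs'=d^{1/4}$, and Proposition~\ref{prop:ball} applies. So each group independently yields, with probability at least $0.99$, a candidate within $\Delta:=\ell^{O(1)}(\sqrt{d/\alpha n}+\Rs)$ of $\mus$. W.h.p.\ some group succeeds. Apply Lemma~\ref{lem:merge} to the union of the candidates, using the last group.
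\end{proof}

\section{Matching lower bounds}\label{sec:lower}

The term $\sqrt{d/m}$ is necessary for every algorithm. Draw $\mus\sim\Nor(0,\id)$ and reveal $m$ samples of $\Nor(\mus,\id)$. The posterior is Gaussian with covariance $\id/(m+1)$, and it gives mass at most $e^{-d}$ to any ball of radius $0.1\sqrt{d/m}$. So a list $L$ attains this error with probability at most $|L|e^{-d}$.

We now show that the term $\Rs$ is necessary in two standard models. The oracle $\textup{VSTAT}(n)$ for a distribution $P$ \cite{FGR17} receives a function $g:\R^d\to[0,1]$. It may return any value within $\max(1/n,\sqrt{a(1-a)/n})$ of $a:=\E_Pg$, which is the accuracy of an average of $n$ samples. Let $P_0:=\Nor(0,\id)$.

\begin{theorem}\label{thm:lower}
Let $\alpha\le\frac14$, let $D\ge2$ be even, and suppose that
\[r:=\frac{\Rs}{40(D\log_2k)^{1/4}}\ge1.\]
There are distributions $P_v=\alpha\Nor(rv,\id)+(1-\alpha)Q_v$ such that the following hold for uniformly random $v\in\{\pm d^{-1/2}\}^d$.
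\begin{enumerate}
\item Suppose an algorithm makes $q$ queries to $\textup{VSTAT}(n)$ for $P_v$, and outputs a list of $s$ vectors. For a valid choice of answers, the list has a vector within $r/2$ of $rv$ with probability at most $q2^{-D}+se^{-3d/8}$.
\item Every polynomial $g$ of degree at most $D$ in $n$ samples has $|\E_v\E_{P_v^n}g-\E_{P_0^n}g|\le0.3\sqrt{\Var_{P_0^n}[g]}$.
\end{enumerate}
\end{theorem}

Taking $D$ of order $\log^2(nd)$ gives Theorem~\ref{thm:informal-2}. (If $r<1$, then $\Rs$ is itself polylogarithmic, and the minimax bound of \cite{DKS18} suffices.) Larger $D$ shows that a polynomial improvement over $\Rs$ needs exponentially many queries in a power of $d$. The testing problem in Item 2 reduces to list decoding when $r\gg\sqrt{\log(nd)}$. To see this, decode half of the samples, and check whether some other sample has projection at least $r/2$ on the direction of a listed vector.

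\begin{proof}
Let $R:=\Rs/2\ge20$, and let $t$ be the least positive integer with $R^{2t}\ge k$. Then $t\le\log_2k$. Since $k^{1/2t}\le R<R_t$, we have
\begin{equation}\label{eq:lbparams}
R^{2t-2}\le k,\qquad n\le k^2\Par{\frac d{R^4}}^t,\qquad R^4\le d,\qquad r\le\frac R{20(tD)^{1/4}}.
\end{equation}

\emph{Matching moments.} In this step all expectations and norms are over $\Nor(0,1)$. Let $h_j$ be the orthonormal Hermite polynomials. The density of $\Nor(r,1)$ relative to $\Nor(0,1)$ is $E_r=\sum_jr^jh_j/\sqrt{j!}$. Put $F_0:=\alpha(E_r+E_{-r}-2)$. Every polynomial $p$ of degree at most $2t-2$ satisfies
\[|\E[F_0p]|\le2\alpha r^{2t-2}\norm p_{L^2}\le2\alpha(3r)^{2t-2}\norm p_{L^1}.\]
The first step is Cauchy--Schwarz on Hermite coefficients. The second combines the hypercontractive bound $\norm p_{L^4}\le3^{\deg(p)/2}\norm p_{L^2}$ with H\"older's inequality $\norm p_{L^2}^3\le\norm p_{L^1}\norm p_{L^4}^2$.

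By the Hahn--Banach theorem, there is a function $f$ with $\norm f_\infty\le2\alpha(3r)^{2t-2}$ and $\E[fp]=\E[F_0p]$ for all such $p$. As $F_0$ is even, we may replace $f$ by its even part. For $t=1$ we take $f=0$. For $t\ge2$, \eqref{eq:lbparams} gives $\norm f_\infty\le2(3/20)^2<0.05$. Hence
\[F:=1+F_0-f=\alpha E_r+\alpha E_{-r}+(1-2\alpha-f)\]
is a probability density with $F\ge\alpha E_r$. Its Hermite coefficients $\widehat F_j$ vanish for $1\le j\le2t-1$. Let $P_v$ have density $F_v(x):=F(\inprod vx)$ relative to $P_0$. It has the stated form.

\emph{Correlations.} For independent $v,v'$, put $\rho:=\inprod v{v'}$ and
\[\chi:=\E_{P_0}[(F_v-1)(F_{v'}-1)]=\sum_{j\ge2t}\widehat F_j^2\rho^j.\]
We have $\widehat F_j^2\le8\alpha^2r^{2j}/j!+2\widehat f_j^2$ and $\sum_j\widehat f_j^2\le\norm f_\infty^2$. Khintchine's inequality gives $\norm{\rho^j}_{L^D}\le(jD/d)^{j/2}$. Using $j^{j/2}\le j!$, $|\rho|\le1$, and \eqref{eq:lbparams},
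\begin{align}
\norm\chi_{L^D}&\le8\alpha^2\sum_{j\ge2t}\Par{\frac{r^4D}d}^{j/2}+2\norm f_\infty^2\Par{\frac{2tD}d}^t\notag\\
&\le24\alpha^2\Par{\frac{162\,tDr^4}d}^t\le24\alpha^2\Par{\frac{R^4}{900d}}^t\le\frac1{16n}.\label{eq:chi}
\end{align}

\emph{Statistical queries.} Fix a query $g$. Let $\bar g:=g-\E_{P_0}g$, $\nu:=\Var_{P_0}[g]$, and $e_v:=\E_{P_v}\bar g$. By Cauchy--Schwarz in $L^2(P_0^D)$ and \eqref{eq:chi},
\[\E_ve_v^D=\inprod{\bar g^{\otimes D}}{\E_v(F_v-1)^{\otimes D}}\le\nu^{D/2}\sqrt{\E\chi^D}\le\Par{\frac\nu{16n}}^{D/2}.\]
So $e_v^2\le\nu/(4n)$ except with probability $2^{-D}$. With $a:=\E_{P_v}g$ we have $\nu\le a(1-a)+|e_v|$, and these two inequalities imply that $\E_{P_0}g$ is a valid answer.

Let the oracle give this answer whenever it is valid, and fix the algorithm's random bits. Except with probability $q2^{-D}$, the algorithm behaves as if every answer were $\E_{P_0}g$, and so it outputs a list which does not depend on $v$. A vector $c$ within $r/2$ of $rv$ has $\inprod v{c/\norm c}\ge\sqrt3/2$. By Hoeffding's inequality, this has probability at most $e^{-3d/8}$ for fixed $c$. This proves Item 1.

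\emph{Low-degree tests.} The likelihood ratio of $n$ samples is $\sum_{I\subseteq[n]}\E_v\prod_{i\in I}(F_v(X_i)-1)$. Its terms are mutually orthogonal, and term $I$ has squared norm $\E\chi^{|I|}$. Terms with $|I|>D$ are orthogonal to polynomials of degree at most $D$. Item 2 now follows from Cauchy--Schwarz, because \eqref{eq:chi} gives
\[\sum_{i=1}^D\binom ni\E\chi^i\le\sum_{i\ge1}16^{-i}=\frac1{15}.\qedhere\]
\end{proof}

\begin{remark}\label{rem:mixture}
The distribution $P_v$ is a mixture of $\Nor(\pm rv,\id)$, each with weight $\alpha$, and a component whose density relative to $P_0$ is proportional to $1-2\alpha-f\in[0.45,1.05]$. Such a reweighting multiplies $\sigma^2$ in the Poincar\'e inequality by at most $1.05/0.45$. So Theorem~\ref{thm:lower} applies to locating the components of an uncorrupted mixture of three $2$-Poincar\'e distributions.
\end{remark}

\begin{thebibliography}{DHPT25b}
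\small

\bibitem[AK05]{AK05} S.~Arora and R.~Kannan. Learning mixtures of separated nonspherical Gaussians. \emph{Annals of Applied Probability}, 2005.

\bibitem[BBH$^+$21]{BBH21} M.~Brennan, G.~Bresler, S.~B.~Hopkins, J.~Li, and T.~Schramm. Statistical query algorithms and low-degree tests are almost equivalent. In \emph{COLT}, 2021.

\bibitem[BBP05]{BBP05} J.~Baik, G.~Ben Arous, and S.~P\'ech\'e. Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices. \emph{Annals of Probability}, 2005.

\bibitem[BC03]{BC03} M.~B\u{a}doiu and K.~L.~Clarkson. Smaller core-sets for balls. In \emph{SODA}, 2003.

\bibitem[BL97]{BL97} S.~Bobkov and M.~Ledoux. Poincar\'e's inequalities and Talagrand's concentration phenomenon for the exponential distribution. \emph{Probability Theory and Related Fields}, 1997.

\bibitem[CCKL25]{CCKL25} Z.~Chen, S.~Compton, D.~Kane, and J.~Li. High-accuracy list-decodable mean estimation. arXiv:2511.17822, 2025.

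\bibitem[CHL$^+$23]{CHL23} C.~L.~Canonne, S.~B.~Hopkins, J.~Li, A.~Liu, and S.~Narayanan. The full landscape of robust mean testing: sharp separations between oblivious and adaptive contamination. In \emph{FOCS}, 2023.

\bibitem[CMY20]{CMY20} Y.~Cherapanamjeri, S.~Mohanty, and M.~Yau. List decodable mean estimation in nearly linear time. In \emph{FOCS}, 2020.

\bibitem[CSV17]{CSV17} M.~Charikar, J.~Steinhardt, and G.~Valiant. Learning from untrusted data. In \emph{STOC}, 2017.

\bibitem[DHPT25a]{DHPT25a} I.~Diakonikolas, S.~B.~Hopkins, A.~Pensia, and S.~Tiegel. SoS certifiability of subgaussian distributions and its algorithmic applications. In \emph{STOC}, 2025. arXiv:2410.21194.

\bibitem[DHPT25b]{DHPT25b} I.~Diakonikolas, S.~B.~Hopkins, A.~Pensia, and S.~Tiegel. SoS certificates for sparse singular values and their applications: robust statistics, subspace distortion, and more. In \emph{STOC}, 2025. arXiv:2412.21203.

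\bibitem[DKK20]{DKK20} I.~Diakonikolas, D.~M.~Kane, and D.~Kongsgaard. List-decodable mean estimation via iterative multi-filtering. In \emph{NeurIPS}, 2020.

\bibitem[DKK$^+$21]{DKK21} I.~Diakonikolas, D.~M.~Kane, D.~Kongsgaard, J.~Li, and K.~Tian. List-decodable mean estimation in nearly-PCA time. In \emph{NeurIPS}, 2021. arXiv:2011.09973.

\bibitem[DKK$^+$22]{DKK22} I.~Diakonikolas, D.~M.~Kane, D.~Kongsgaard, J.~Li, and K.~Tian. Clustering mixture models in almost-linear time via list-decodable mean estimation. In \emph{STOC}, 2022.

\bibitem[DKS17]{DKS17} I.~Diakonikolas, D.~M.~Kane, and A.~Stewart. Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In \emph{FOCS}, 2017.

\bibitem[DKS18]{DKS18} I.~Diakonikolas, D.~M.~Kane, and A.~Stewart. List-decodable robust mean estimation and learning mixtures of spherical Gaussians. In \emph{STOC}, 2018.

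\bibitem[DS07]{DS07} S.~Dasgupta and L.~Schulman. A probabilistic analysis of EM for mixtures of separated, spherical Gaussians. \emph{Journal of Machine Learning Research}, 2007.

\bibitem[FGR$^+$17]{FGR17} V.~Feldman, E.~Grigorescu, L.~Reyzin, S.~Vempala, and Y.~Xiao. Statistical algorithms and a lower bound for detecting planted cliques. \emph{Journal of the ACM}, 2017.

\bibitem[JLT20]{JLT20} A.~Jambulapati, J.~Li, and K.~Tian. Robust sub-Gaussian principal component analysis and width-independent Schatten packing. In \emph{NeurIPS}, 2020.

\bibitem[Kla23]{Kla23} B.~Klartag. Logarithmic bounds for isoperimetry and slices of convex sets. \emph{Ars Inveniendi Analytica}, 2023.

\bibitem[KS17]{KS17} P.~K.~Kothari and J.~Steinhardt. Better agnostic clustering via relaxed tensor norms. arXiv:1711.07465, 2017.

\bibitem[LL22]{LL22} A.~Liu and J.~Li. Clustering mixtures with almost optimal separation in polynomial time. In \emph{STOC}, 2022.

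\bibitem[MW21]{MW21} C.~Mao and A.~S.~Wein. Optimal spectral recovery of a planted vector in a subspace. arXiv:2105.15081, 2021.

\bibitem[Sto26]{Sto26} A.~Storozhenko. On the SoS certifiability of log-concave distributions. arXiv:2609.30105, 2026.

\bibitem[Tro12]{Tro12} J.~A.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Foundations of Computational Mathematics}, 2012.

\bibitem[VW04]{VW04} S.~Vempala and G.~Wang. A spectral algorithm for learning mixture models. \emph{Journal of Computer and System Sciences}, 2004.

\end{thebibliography}

\end{document}
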